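\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Switched Guiding Vector Field Design for Ordering-Flexible Surface Navigation of Synchronized Robots with Asymptotically Minimal Coordination Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a distributed switched guiding vector field that makes a team of robots maneuver on a parameterized surface in any prescribed separated pattern, without assigning places in advance. The robots share a clock and know the pattern and a uniformly moving virtual target. Each sees only the unlabeled virtual coordinates of its neighbors, within a range that may be arbitrarily close to the safe range. From every separated initial state, the virtual coordinates stay separated, obey a given convex velocity constraint that has the target velocity in its interior, and form the pattern in finite time. On a two-dimensional surface this time is at most $\Gamma+C(T_P+T_P^{1/3}\Gamma^{2/3})$, whereas every controller, even a centralized one, needs at least $\Gamma-T_P$. Here $\Gamma$ is the longest unobstructed travel time to the target, $T_P$ is the pattern radius divided by the speed margin, and $C$ depends only on the eccentricity of the constraint set. An analogous bound holds in every dimension. For generic connected patterns, asymptotic convergence persists when only one robot has a convergent estimate of the target. Finally, in dimension at least two, no separation-preserving law with a continuous flow can guarantee such a deadline for a non-collinear pattern.
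\end{abstract}

\section{Introduction}
Inspection, mapping and escort missions often require a team of robots to travel together along a curve or a surface. A guiding vector field (GVF) supplies the velocity commands for such motion. Taking the parameter of a path as a virtual coordinate removes the singular points of the field~\cite{yao2021}, and exchanging virtual coordinates lets several robots keep prescribed offsets on paths and surfaces~\cite{yao2023}. These offsets fix the ordering of the team beforehand.

Ordering-flexible designs leave the ordering to the dynamics. After the case of paths~\cite{hu2023}, Hu, Zhang, Yao, Sun and Cao~\cite{hu2024} treated two-dimensional surfaces by a coordinated GVF (CGVF), which attracts the virtual coordinates to a virtual target and repels them from each other. Their Theorem~1 states that the robots approach the surface, that the virtual velocities agree in the limit, that the centroid tracks the target, and that the virtual coordinates stay apart. Hu, Yao and Cao~\cite{hu2025} extended this to manifolds of any dimension. These results leave three issues open. First, the navigation objectives do not specify the shape or size of the formation. Second, they include no deadline and no input constraint, and the repulsion is unbounded near the safe range. Third, every robot needs the target coordinates or an estimate of them, for which~\cite{hu2024} uses an additional communication network.

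Completion times have been studied in algorithmic robotics. Let $N$ robots start on a planar grid within distance $D$ of a given point. Local rules gather them around that point in $O(ND)$ rounds~\cite{cord2011}, or in $D+2(N-1)$ rounds in a modified model with a three-hop view~\cite{sharma2017}. Neither rule produces a prescribed pattern. Demaine \emph{et al.}~\cite{demaine2019} obtain constant-factor optimal times for reconfiguring well-separated disks by centralized planning. Pattern formation with limited visibility is studied in~\cite{diluna2017,hahn2024} for robots without memory or a common frame, a much weaker model than ours.

This note addresses the three issues for robots that have memory, share a clock and know the desired pattern. The CGVF of~\cite{hu2024} does not need the clock or the pattern, and our results concern a different control law. As in~\cite{hu2024,hu2025}, sensing and separation are measured in the virtual coordinates. There are three contributions.

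\begin{enumerate}
\item When the target is known, Theorem~\ref{thm:main} attains all objectives of~\cite{hu2024,hu2025} in finite time, in any prescribed separated pattern, under a convex constraint on the virtual velocities that has the target velocity in its interior. It holds for every separated initial state and every sensing range larger than the safe range. Corollary~\ref{cor:est} gives asymptotic convergence to generic connected patterns when only one robot can estimate the target, with no additional network.

\item When the target is known, the coordination time is optimal to leading order, including the constant. Its ratio to the centralized minimum tends to one as the largest initial distance to the target becomes large compared with the pattern radius, uniformly in $N$ and in the initial arrangement. For compact planar patterns in normalized units, the time is $D+O(N^{1/2}+N^{1/6}D^{2/3})$. This is $(1+o(1))D$ once $D\gg\sqrt N$, whereas the bound of~\cite{sharma2017} for grid gathering needs $D\gg N$. (The additive term in~\cite{sharma2017} is the smaller one when $D\gg N^{5/4}$.)

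\item Theorem~\ref{thm:obstruction} shows that, in dimension at least two, no separation-preserving law with a continuous flow can do the same for a non-collinear pattern. At any given time, such a law leaves the team on a straight line for some initial state in a fixed bounded set.
\end{enumerate}

Several ingredients are known. Sorting a mesh in time proportional to its side is due to Thompson and Kung~\cite{thompson1977}. Spreading disks apart, rounding them to a grid and moving them by mesh sorting appear in~\cite{demaine2019}. Spreading the whole team by a constant factor, however, loses a constant factor in time. We avoid this loss by spreading only a sparse periodic family of cells at a time, and by sending the resulting groups to the target at full speed on a timetable that does not depend on the initial state. Theorem~\ref{thm:obstruction} applies a construction from the topology of disk configuration spaces~\cite{bbk2014,alpert2017}. A related obstruction, for time-invariant stabilization of a labeled shape, is proved in~\cite{ryzhov}.

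Section~II formulates the problem. Section~III contains the design and the proofs, Section~IV an example on a torus, and Section~V the conclusion.

\emph{Notations:} The Euclidean norm is $\|\cdot\|$, the closed ball with center $o$ and radius $a$ is $B(o,a)$, and $\mathbf e_1$ is the first coordinate vector. The letter $C$ denotes positive constants that depend only on the numbers $m$ and $\kappa$ introduced below, and may change from line to line.

\section{Preliminaries}
The team $\mathcal V=\{1,\dots,N\}$, $N\ge2$, has the kinematics
\begin{equation}\label{eq:robot}
\dot x_i=u_i,\qquad x_i\in\R^n,\quad i\in\mathcal V .
\end{equation}

\subsection{Virtual Coordinates for a Surface}
The desired surface of robot $i$ is $\mathcal S_i=f_i(\R^m)$, where $f_i:\R^m\to\R^n$ is continuously differentiable with Jacobian $F_i$. We allow any $m\ge1$; the case of~\cite{hu2024} is $m=2$. Robot $i$ carries virtual coordinates $\Omega_i\in\R^m$ with input $u_i^\Omega$. Its surface error $\Phi_i:=x_i-f_i(\Omega_i)$ satisfies $\operatorname{dist}(x_i,\mathcal S_i)\le\|\Phi_i\|$ and
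\begin{equation}\label{eq:error}
\dot\Omega_i=u_i^\Omega,\qquad \dot\Phi_i=u_i-F_i(\Omega_i)u_i^\Omega .
\end{equation}
The virtual target is $\Omega^*(t)=\Omega^*(0)+vt$ with a constant $v\ne0$. We write $z_i:=\Omega_i-\Omega^*$.

\subsection{Ordering-Flexible Navigation in a Prescribed Pattern}
Fix a safe range $r>0$ and a sensing range $R>r$. The neighbors of robot $i$ are
\[
\mathcal N_i(t):=\{k\ne i:\|\Omega_i(t)-\Omega_k(t)\|<R\}.
\]

\begin{definition}[\cite{hu2024,hu2025}]\label{def:nav}
Ordering-flexible surface navigation consists of three objectives.
\begin{enumerate}
\item (Surface convergence) $\Phi_i(t)\to0$ for all $i$.
\item (Surface maneuvering) All $\dot\Omega_i(t)$ tend to the same nonzero vector.
\item (Coordination) $\frac1N\sum_i\Omega_i(t)-\Omega^*(t)\to0$, and the distance between the virtual coordinates of any two robots that are neighbors at arbitrarily large times has a limit in $(r,R)$.
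\end{enumerate}
\end{definition}

A family of points is \emph{separated} if all pairwise distances exceed $r$. A \emph{pattern} is a separated set $P\subset\R^m$ of $N$ points with zero sum, and its radius is $\rho:=\max_{p\in P}\|p\|$. The team \emph{forms $P$ at time $t$} if $\{z_1(t),\dots,z_N(t)\}=P$ as sets. The balls $B(p,r/2)$, $p\in P$, are disjoint, and they lie in $B(0,2\rho)$ because $r<2\rho$. Comparing volumes gives
\begin{equation}\label{eq:volume}
rN^{1/m}\le4\rho .
\end{equation}

\subsection{Preliminaries on Assumptions}
\begin{assumption}\label{as:init}
The points $\Omega_1(0),\dots,\Omega_N(0)$ are separated.
\end{assumption}
This is the initial condition of~\cite{hu2024}. We require no margin above $r$, no initial connectivity, and no known bound on the distances to the target.

\begin{assumption}\label{as:input}
The inputs $u_i^\Omega$ must lie in a compact convex set $\mathcal U$ with $B(v,V)\subset\mathcal U\subset B(v,\kappa V)$, where $V>0$ and $\kappa\ge1$.
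\end{assumption}
We call $V$ the speed margin and $\kappa$ the eccentricity. If no constraint is imposed, as in~\cite{hu2024}, any such $\mathcal U$ may be chosen.

\begin{assumption}\label{as:clock}
The robots start at $t=0$ on a common clock, and all know $r$, $R$, $v$, $\mathcal U$, $V$, $\kappa$ and $P$ (hence $N$).
\end{assumption}

\begin{assumption}\label{as:target}
Every robot knows $\Omega^*(0)$.
\end{assumption}
One broadcast before the start suffices for Assumption~\ref{as:target}. Corollary~\ref{cor:est} does without it.

\subsection{Problem Formulation}
A law for the inputs $u_i^\Omega$ is \emph{local} if all robots use the same causal rule, whose arguments are the common data, the time, and the histories of $\Omega_i$ and of the unlabeled set $\{\Omega_k:k\in\mathcal N_i\}$.

Let $\mathcal W:=\mathcal U-v$ be the set of admissible values of $\dot z_i$. A lone robot at $z$ needs the time
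\[
\gamma(z):=\min\{\tau\ge0:-z\in\tau\mathcal W\}
\]
to reach the target. As the gauge of a convex set, $\gamma$ is positively homogeneous and subadditive, and
\begin{equation}\label{eq:gauge}
\frac{\|z\|}{\kappa V}\le\gamma(z)\le\frac{\|z\|}V,\qquad
|\gamma(z)-\gamma(z')|\le\frac{\|z-z'\|}V .
\end{equation}
Put
\[
\Gamma:=\max_i\gamma(z_i(0)),\qquad T_P:=\rho/V .
\]
Let $T_{\min}$ be the infimum of the times at which $P$ can be formed from the given initial state by arbitrary measurable inputs in $\mathcal U$, with full information and with separation ignored.

\textbf{Problem 1:} Find a local law that keeps the virtual coordinates separated, respects $\mathcal U$, attains Objectives 1--3, and forms $P$ from a time close to $T_{\min}$ onward.

\section{Main Technical Result}
For a gain $U>0$, the field of robot $i$ is
\begin{equation}\label{eq:law}
u_i=F_i(\Omega_i)(v+w_i)-U\frac{\Phi_i}{\|\Phi_i\|},\qquad u_i^\Omega=v+w_i,
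\end{equation}
where the fraction is zero if $\Phi_i=0$, and $w_i\in\mathcal W$ is a switched coordination term. Feeding forward the actual rate of the parameter is a standard way to decouple the error; see, e.g.,~\cite{ryzhov}. By~\eqref{eq:error}, $\dot\Phi_i=-U\Phi_i/\|\Phi_i\|$. This equation has a unique forward solution, and
\begin{equation}\label{eq:phi}
\|\Phi_i(t)\|=\max\{\|\Phi_i(0)\|-Ut,\,0\}.
\end{equation}

It remains to design $\dot z_i=w_i$. In the construction, the position of a robot means $z_i$. We rescale time so that $V=1$; every velocity of norm at most one is then admissible. Set
\[
s:=\min\Big\{2r,\frac{r+R}2\Big\},\quad \varepsilon:=\frac{s-r}2,\quad \nu:=\lceil N^{1/m}\rceil ,
\]
so that $r<s-\varepsilon$ and $s+\varepsilon<\min\{R,2s\}$. Let $\ell$ be the smallest number of the form $2^ds$, $d\in\Z$, that is at least $4\sqrt m\,\nu s$. Since $\nu\ge2$, and by~\eqref{eq:volume},
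\begin{equation}\label{eq:ell}
8s\le\ell\le C\rho .
\end{equation}

Let $q_1=0,q_2,\dots,q_N$ be the first $N$ points of $s\{0,\dots,\nu-1\}^m$ in lexicographic order. Then $\|q_h\|<\ell/4$. A \emph{pile with base $o$} is a group of $h\le N$ robots located at $o+q_1,\dots,o+q_h$.

Until the pattern is formed, a robot disregards all neighbors farther away than $s+\varepsilon$. Two groups are \emph{isolated} if all distances between them are at least $2s$. Isolated groups are separated from each other and do not affect each other's decisions. Two piles whose bases are at least $\ell$ apart are isolated.

The analysis has three steps. Step~1 builds local maneuvers that turn separated groups into piles. Step~2 assembles them into a switching law. Step~3 proves that the closed loop is well defined and separated, and bounds its running time.

\subsection{Local Maneuvers}
A \emph{maneuver} is a local rule that a group starts at a common time. Its duration is fixed in advance and does not depend on the number or positions of the participants. It uses piecewise constant velocities of norm at most one, has finitely many switching and sensing instants, and keeps the group separated. It can be lengthened by waiting.

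We use two classical facts.

(F1) Let a step consist of exchanging the items at the two ends of each edge of a matching. Every permutation of the items on an $m$-dimensional grid with $a$ vertices per side can be realized in at most $(2m-1)a$ steps. This follows from the bounds $\mathrm{rt}(\text{path on $a$ vertices})\le a$ and $\mathrm{rt}(G\times G')\le2\,\mathrm{rt}(G)+\mathrm{rt}(G')$ for the routing number~\cite{alon1994}.

(F2) Batcher's bitonic network~\cite{batcher1968} sorts $2^k$ numbers, indexed by $k$-bit strings, with one layer for each pair $0\le b\le a<k$. In layer $(a,b)$, a comparator of fixed orientation joins each two indices that differ exactly in bit $b$.

\begin{lemma}[Sorting]\label{lem:sort}
Let $G$ be a cube of sites of a translate of $s\Z^m$, with $2^d$ sites per side, $d\ge1$, enumerated in any fixed order. There is a maneuver of duration at most $C2^ds$ that takes any $h$ robots on distinct sites of $G$ to the first $h$ sites. The robots stay in the convex hull of $G$, keep distances at least $s$, and sense only whether sites of $G$ adjacent to their own are occupied.
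\end{lemma}

\begin{proof}
We first lay out (F2) on $G$, following~\cite{thompson1977}. Let bit $b$ of the index of a site be binary digit $\lfloor b/m\rfloor$ of its coordinate number $1+(b\bmod m)$. Two partners of layer $(a,b)$ then lie in the same aligned subcube with $2^{\lfloor b/m\rfloor+1}$ sites per side. Each such subcube has a perfect matching. In all subcubes simultaneously, use (F1) to bring partners to the ends of matching edges, compare them, and route them back. The total number of steps is at most
\[
\sum_{a<md}\ \sum_{b\le a}\big(2(2m-1)2^{\lfloor b/m\rfloor+1}+1\big)\le C2^d .
\]
A last application of (F1) puts the values in nonincreasing order along the given enumeration. Each step is a fixed matching whose edges carry exchanges or comparators.

Give an occupied site the value $1$ and a vacant site the value $0$. An operation on an edge can change the values only if exactly one end is occupied. The robot at that end sees that the other end is vacant, since $s<R$. If the operation changes the values, it crosses the edge in time $s$. All other robots wait. The occupancies thus evolve exactly as the values do, and the $h$ ones end on the first $h$ sites.

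During a step, two robots either rest on distinct sites or lie on disjoint closed lattice edges or vertices. In both cases their distance is at least $s$.
\end{proof}

\begin{lemma}[Gathering and counting]\label{lem:gather}
There is a constant $A\ge\kappa+m$, depending only on $m$ and $\kappa$, such that for every commonly known point $o$ the following maneuvers exist. Each has duration $A\ell$ and stays in $B(o,A\ell)$.

(a) Any separated group of at most $N$ robots in $B(o,(\kappa+m)\ell)$ becomes a pile with base $o$.

(b) Every member of a pile with base $o$ learns whether the pile has $N$ members, and ends at its original site.
\end{lemma}

\begin{proof}
(a) The robots dilate their configuration about $o$ by the factor $4m$, linearly in time, during a time $4m(\kappa+m)\ell$. No distance decreases, and the final distances exceed $4mr\ge2ms$. Next, during a time $\sqrt m\,s$, each robot moves straight to a nearest site of $o+s\Z^m$, with a fixed rule for ties. It moves at most $\sqrt m\,s/2$, so all distances remain greater than $(2m-\sqrt m)s\ge s$. The robots now occupy distinct sites of a fixed lattice cube of side $2^ds\le C\ell$, which we choose to contain $o+q_1,\dots,o+q_N$. Apply Lemma~\ref{lem:sort} with an enumeration that starts with these sites.

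(b) Use $2m\nu$ rounds of length $s$. In the first round, the robot at $o+q_N$, if there is one, moves by $\varepsilon\mathbf e_1$. In each later round, a robot that has not yet moved does the same if it sees, at the start of the round, a robot off the lattice $o+s\Z^m$. In one additional round, all displaced robots return. Distances stay at least $s-\varepsilon>r$, and the duration is $(2m\nu+1)s\le m\ell$.

If the pile has fewer than $N$ members, no robot moves. Suppose it has $N$ members. Lowering a positive coordinate of some $q_h$ by $s$ gives an earlier point in lexicographic order. Any two sites of the pile are therefore joined, through $o$, by a lattice path in the pile with at most $2m(\nu-1)$ edges. A displaced robot is within $s+\varepsilon$ of the sites adjacent to its own, so the displacement advances at least one edge per round and reaches every robot. Hence a robot moves if and only if the pile has $N$ members.
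\end{proof}

The next lemma treats a group spread over a region of size $KE$ at a cost of order $E$ only, however tightly parts of the group are packed.

\begin{lemma}[Packing]\label{lem:pack}
There is a constant $C_1\ge A+\kappa+1$, depending only on $m$ and $\kappa$, with the following property. Let $K\ge1$ be a power of two and $E:=K^m\ell$. A maneuver of duration $C_1E$ turns any separated group of at most $N$ robots in $B(0,2KE)$ into piles whose bases are distinct points of $E\Z^m$. Each robot stays within $C_1E$ of its starting position.
\end{lemma}

\begin{proof}
Partition $\R^m$ into the cells $\ell a+[-\ell/2,\ell/2)^m$, $a\in\Z^m$. Each robot remembers the index $a$ of its initial cell. For $c\in\{0,\dots,K-1\}$ and $k\in\Z$, let
\[
g_c(k):=2A\ell\Big(\Big\lfloor\frac{k-c}K\Big\rfloor+\Big\lceil\frac{k-c}K\Big\rceil\Big).
\]
This function is nondecreasing in $k$, and
\begin{gather}
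|g_c(k)-4A\ell k/K|\le6A\ell,\label{eq:g1}\\
|g_c(k')-g_c(k)|\ge2A\ell\quad\text{if }K\mid(k-c),\ k'\ne k.\label{eq:g2}
\end{gather}
In~\eqref{eq:g2}, the ceiling increases if $k'>k$ and the floor decreases if $k'<k$. For a \emph{color} $c\in\{0,\dots,K-1\}^m$, put
\[
d_c(a):=(g_{c_1}(a_1),\dots,g_{c_m}(a_m)).
\]

The maneuver runs through the $K^m$ colors in a fixed order. For color $c$, the robots of each cell $a$ translate together, so that their displacement changes linearly from its previous value (initially zero) to $d_c(a)$. Then each cell with $a\equiv c\pmod K$ executes Lemma~\ref{lem:gather}(a) about $\ell a+d_c(a)$, while the others rest. After the last color, all displacements return linearly to zero.

\emph{Separation.} Outside the gatherings, define the \emph{home} of a robot as its position minus the displacement of its cell. Each home is either an initial position or a site of a pile with base $\ell a$. The sites of this pile lie in cell $a$, at distance greater than $\ell/4>r$ from every other cell. Hence the homes are always separated and lie in their own cells.

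During a translation, coordinate $l$ of the displacement is a nondecreasing function of $a_l$ alone, because it is a convex combination of two such functions. Consider robots of cells $a$ and $a'$. If $a_l=a'_l$, the difference of their $l$th coordinates equals that of their homes. If $a_l<a'_l$, their homes and their displacements are ordered in the same way in coordinate $l$, so the absolute difference is at least that of their homes. The robots are therefore separated.

During a gathering, let $a\equiv c$ and $a'\ne a$. By~\eqref{eq:g2}, the displaced centers of these cells differ by at least $(2A+1)\ell$ in some coordinate. Every robot is within $A\ell$ of the displaced center of its cell. So each gathering group is isolated from all other robots, and Lemma~\ref{lem:gather}(a) applies to it.

\emph{Cost.} An occupied cell has $\ell|a_l|\le3KE$ for every $l$. By~\eqref{eq:g1},
\[
\|d_c(a)\|\le18\sqrt m\,AE,\quad \|d_c(a)-d_{c'}(a)\|\le12\sqrt m\,A\ell .
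\]
We allot the first of these times to the first and last translations, and the second to every other translation. Since $K^m\ell=E$, the duration so far is at most $CE$, and each robot has stayed within $CE$ of its start.

\emph{Final sorting.} The robots now occupy distinct sites of $s\Z^m$. Partition this lattice into the blocks $Eb+[-E/2,E/2)^m$, $b\in\Z^m$. Each block has $E/s$ sites per side, which is a power of two, and contains $Eb+q_1,\dots,Eb+q_N$. Apply Lemma~\ref{lem:sort} in all blocks simultaneously, with these sites enumerated first. The convex hulls of the sites of distinct blocks are at least $s$ apart, so the blocks do not interfere. This takes time at most $CE$ and displaces each robot by at most $\sqrt m\,E$.
\end{proof}

\subsection{The Switching Law and Its Timetable}
Let $M$ be the smallest power of two with $M\ge4C_1$. For $j\ge0$, put
\[
K_j:=2^jM,\qquad E_j:=K_j^m\ell,\qquad L_j:=K_jE_j,
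\]
and let $L_{-1}:=0$ and $t_j:=ME_{j+1}+C_1E_j$. The \emph{level} of robot $i$ is the least $j\ge0$ with $\|z_i(0)\|\le L_j$. Let $\mathcal A_j$ be the annulus
\[
L_{j-1}+(M-C_1)E_j\le\|z\|\le L_j+(M+C_1)E_j .
\]
The annuli are disjoint, because $E_{j+1}\ge2E_j$ gives
\begin{equation}\label{eq:gap}
(M-C_1)E_{j+1}-(M+C_1)E_j\ge(M-3C_1)E_j\ge\ell .
\end{equation}

The points of $\mathcal A_j\cap E_j\Z^m$ are the \emph{depots} of level $j$. List all depots as $o_1,o_2,\dots$, first by level, within a level by nondecreasing $\gamma$, and lexicographically in case of ties. Put $\tau_0:=0$ and $H:=3A\ell$. For a depot $o_k$ of level $j$, define its departure time $\tau_k$ as the least number $\tau_k\ge\max\{t_j,\tau_{k-1}\}$ for which $\alpha_k:=\tau_k+\gamma(o_k)$ satisfies
\begin{equation}\label{eq:headway}
|\alpha_k-\alpha_h|\ge H\quad\text{for all }1\le h<k .
\end{equation}
This timetable depends only on the common data. Since $t_j\to\infty$, only a finite part of it is needed up to any finite time.

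\begin{lemma}\label{lem:table}
Every depot $o_k$ of level $j$ has $\tau_k\le CE_j$.
\end{lemma}

\begin{proof}
As $\mathcal A_j\subset B(0,3L_j)$, level $j$ has at most $(7K_j)^m$ depots, and the levels up to $j$ have at most $2(7K_j)^m$ in total. For $o_k$ of level $j$, let $\tau_k^-:=\max\{t_j,\tau_{k-1}\}$ and
\[
I_k:=[\tau_k^-+\gamma(o_k),\,\alpha_k).
\]
If $o_{k-1}$ also has level $j$, then $\tau_k^-=\tau_{k-1}$ and $\tau_k^-+\gamma(o_k)\ge\alpha_{k-1}$. The intervals $I_k$ of one level are therefore disjoint. By the minimality of $\tau_k$, the interval $I_k$ is covered by the intervals $(\alpha_h-H,\alpha_h+H)$, $h<k$. Summing over the depots of level $j$, we obtain
\[
\sum_k(\tau_k-\tau_k^-)\le4H(7K_j)^m\le CE_j .
\]
Since $t_j\le CE_j$, the last departure of level $j$ is at most $CE_j$ later than the last departure of the earlier levels (or than time $0$, if $j=0$). Summation of a geometric series completes the proof.
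\end{proof}

A robot of level $j$ selects $w_i$ in four stages.

\emph{Stage 1 (spacing the levels).} It moves radially away from $0$ at unit speed until time $ME_j$, and rests until time $ME_{j+1}$. A robot starting at $0$ uses the direction $\mathbf e_1$. No neighbors are sensed.

\emph{Stage 2 (packing).} During $[ME_{j+1},t_j]$, the robots of level $j$ execute Lemma~\ref{lem:pack} with $K=K_j$. They start in $B(0,2L_j)$ because $M\le K_j$. They remain in $\mathcal A_j$. A nonempty pile has a robot at its base, so the bases of the resulting piles are depots.

\emph{Stage 3 (travel and merging).} The pile at $o_k$ rests until it \emph{departs} at time $\tau_k$. It then \emph{travels} rigidly with velocity $-o_k/\gamma(o_k)\in\mathcal W$, so its base $b_k(t)$ satisfies
\begin{equation}\label{eq:travel}
\gamma(b_k(t))=\alpha_k-t .
\end{equation}
It \emph{arrives} at time $\alpha_k-\ell$, when $\ell\le\|b_k\|\le\kappa\ell$. This time is later than $\tau_k$, since $\gamma(o_k)\ge(M-C_1)E_j/\kappa>\ell$.

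For every $k$, whether or not $o_k$ held any robots, a \emph{merging} of length $2A\ell$ starts at time $\alpha_k-\ell$. In it, all robots that have arrived so far execute Lemma~\ref{lem:gather}(a) and then Lemma~\ref{lem:gather}(b), with $o=0$. By~\eqref{eq:headway}, the mergings are disjoint in time. Between them, the arrived robots rest. Stage~3 ends at the time $T_3$ when a count first reports $N$ robots.

\emph{Stage 4 (unfolding).} Each robot computes the motion that Stages 1--3 would produce from the initial set $P$. Lemma~\ref{lem:safe} below shows that it consists of paths $y_1,\dots,y_N$ on a finite interval $[0,T']$, which we number so that $y_h(T')=q_h$. The robot located at $q_h$ follows
\begin{equation}\label{eq:reverse}
z(T_3+t)=y_h(T'-t/\kappa),\qquad0\le t\le\kappa T' ,
\end{equation}
and uses $w_i=0$ afterward.

\subsection{Uniqueness of Solution and Separation}
\begin{lemma}\label{lem:safe}
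Under Assumptions~\ref{as:init}--\ref{as:target}, Stages 1--3 determine a unique motion. It is separated, and its velocities lie in $\mathcal W$ and are piecewise constant with finitely many switches. It ends with all $N$ robots in the pile with base $0$, at a time
\begin{equation}\label{eq:T3}
T_3\le\Gamma+C\big(\ell+\ell^{\frac1{m+1}}\Gamma^{\frac m{m+1}}\big).
\end{equation}
\end{lemma}

\begin{proof}
Consider the motion in which each packing and each merging is carried out as if only its participants existed. We show that this motion is separated, and that a group performing such a maneuver is isolated from all other robots. Induction over the finitely many sensing instants then shows that it is the unique closed-loop motion. We examine all pairs of robots.

\emph{Case 1: both are in Stage~1.} Write their initial positions as $a\theta$ and $a'\theta'$, where $\theta,\theta'$ are their unit directions of motion and $0\le a\le a'$. The distances $h,h'$ they have covered satisfy $0\le h\le h'$. Their squared distance is
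\[
(a'+h'-a-h)^2+(a+h)(a'+h')\|\theta-\theta'\|^2,
\]
and neither term is below its initial value. In particular, each level enters Stage~2 separated.

\emph{Case 2: their levels are $j<j'$, and the robot of level $j'$ has not departed.} Before time $ME_{j+1}$, Case~1 applies. From that time on, the robot of level $j'$ is either in Stage~1, having moved outward by at least $ME_{j+1}$, or in $\mathcal A_{j'}$. Its norm is thus at least $L_j+(M-C_1)E_{j+1}$. The robot of level $j$ is in $\mathcal A_j$, or in a pile whose base moves from $\mathcal A_j$ toward $0$, or in $B(0,A\ell)$. Its norm is thus at most $L_j+(M+C_1)E_j+\ell/4$. By~\eqref{eq:gap}, the two robots are isolated.

\emph{Case 3: they have the same level $j$, are past Stage~1, and at least one has not departed.} If neither has departed, Lemma~\ref{lem:pack} gives separation. Otherwise, one of them waits at a depot $o_h$.

Suppose that the other travels from $o_k$. Then $k<h$, so $\gamma(o_k)\le\gamma(o_h)$. With $\xi:=t-\tau_k$, we have
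\[
\|b_k(t)-o_h\|\ge\gamma(o_h)-\gamma(b_k(t))\ge\xi .
\]
The depots are at least $E_j$ apart and the speed is at most $\kappa$, so also $\|b_k(t)-o_h\|\ge E_j-\kappa\xi$. The bases are therefore at least $E_j/(1+\kappa)\ge\ell$ apart, and the piles are isolated.

Suppose instead that the other robot has arrived. Its norm is at most $A\ell$, while that of the waiting robot is at least $(M-C_1)E_j\ge(A+1)\ell$. They are again isolated.

\emph{Case 4: both have departed.} This is the only remaining case, since higher levels do not depart before lower ones. A traveling pile is rigid. For two traveling piles, \eqref{eq:gauge}, \eqref{eq:headway} and~\eqref{eq:travel} give $\|b_k-b_h\|\ge|\alpha_k-\alpha_h|\ge H$, so they are isolated.

Between mergings, the arrived robots form a pile with base $0$. A traveling pile has $\|b_k\|\ge\gamma(b_k)\ge\ell$ and is isolated from it. In particular, each merging starts with a separated group in $B(0,(\kappa+m)\ell)$, and Lemma~\ref{lem:gather} applies.

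If pile $k$ is traveling during the merging that starts at $\alpha_h-\ell$, then $\alpha_k>\alpha_h$, and hence
\[
\|b_k(t)\|\ge\alpha_k-t\ge H-(2A-1)\ell=(A+1)\ell .
\]
This pile is isolated from the merging robots, which stay in $B(0,A\ell)$.

\emph{Running time.} The count first reports $N$ in the merging of the last nonempty pile to arrive, and all robots learn this in that merging. Let $o_k$ be the depot of this pile and $j$ its level. The robot $i$ that occupied $o_k$ at the end of Stage~2 satisfies $\|o_k-z_i(0)\|\le(M+C_1)E_j$. By~\eqref{eq:gauge} and Lemma~\ref{lem:table},
\[
T_3\le\tau_k+\gamma(o_k)+2A\ell\le\Gamma+CE_j .
\]
If $j=0$, then $E_j=M^m\ell$. If $j\ge1$, then $L_{j-1}<\|z_i(0)\|\le\kappa\Gamma$, and
\[
E_j=2^m\ell\,(L_{j-1}/\ell)^{\frac m{m+1}}\le C\ell^{\frac1{m+1}}\Gamma^{\frac m{m+1}} .
\]
This proves~\eqref{eq:T3}.
\end{proof}

\subsection{Ordering-Flexible Navigation in Near-Minimum Time}
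We state the results in the original time units.

\begin{theorem}\label{thm:main}
Let $m\ge1$, $N\ge2$ and $R>r>0$, and let $P$ be any pattern. Under Assumptions~\ref{as:init}--\ref{as:target}, the system~\eqref{eq:robot} with the field~\eqref{eq:law} and the local law of Stages 1--4 has a unique solution, with the following properties.

(i) For all $t\ge0$, the virtual coordinates are separated and $u_i^\Omega\in\mathcal U$.

(ii) There is a time
\begin{equation}\label{eq:upper}
T\le\Gamma+C\Big(T_P+T_P^{\frac1{m+1}}\Gamma^{\frac m{m+1}}\Big)
\end{equation}
after which the team forms $P$ and $\dot\Omega_i=v$ for all $i$. Neighbors are sensed at finitely many instants, and never after $T$.

(iii) $\Phi_i(t)=0$ for $t\ge\|\Phi_i(0)\|/U$. Thus Objectives 1--3 of Definition~\ref{def:nav} are attained in finite time. Each of the $N!$ assignments of robots to points of $P$ occurs for some initial state.

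(iv) $T_{\min}\ge\Gamma-T_P$. Consequently, if $\Gamma\ge2T_P$, then
\begin{equation}\label{eq:ratio}
1\le\frac T{T_{\min}}\le1+C\Big(\frac{T_P}\Gamma\Big)^{\frac1{m+1}} .
\end{equation}
The constants $C$ depend only on $m$ and $\kappa$.
\end{theorem}

\begin{proof}
Normalize $V=1$, so that $T_P=\rho$. The set $P$ is separated and $\gamma\le\rho$ on $P$. By Lemma~\ref{lem:safe} and~\eqref{eq:ell}, the paths $y_h$ of Stage~4 exist, are separated, have speeds at most $\kappa$, and have duration $T'\le C\rho$. All robots compute the same paths and start~\eqref{eq:reverse} at the same time $T_3$. Stage~4 is therefore separated, has speeds at most one, and ends at $P$ at time $T=T_3+\kappa T'$. Together with Lemma~\ref{lem:safe} and~\eqref{eq:ell}, this proves (i) and (ii).

Objective~1 follows from~\eqref{eq:phi}, and Objective~2 from $\dot\Omega_i=v$. Objective~3 holds because $P$ is separated and has zero sum, and all distances are constant after $T$. The law for $w_i$ does not use the index $i$, so permuting the initial virtual coordinates permutes the final places in the same way. This proves (iii).

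Suppose that some inputs in $\mathcal U$ form $P$ at time $t$. As $\mathcal W$ is closed and convex, $z_i(t)-z_i(0)\in t\mathcal W$, that is, $\gamma(z_i(0)-z_i(t))\le t$. Hence
\[
\gamma(z_i(0))\le t+\gamma(z_i(t))\le t+T_P
\]
for every $i$, and $T_{\min}\ge\Gamma-T_P$. If $\Gamma\ge2T_P$, then $T_{\min}\ge\Gamma/2$, and~\eqref{eq:upper} gives $T-T_{\min}\le C\Gamma(T_P/\Gamma)^{1/(m+1)}$. This proves~\eqref{eq:ratio}.
\end{proof}

\begin{remark}
If $\|F_i\|\le\varsigma$ in operator norm, then $\|u_i\|\le\varsigma(\|v\|+\kappa V)+U$, independently of $N$ and of the initial state. If $0\notin\mathcal U$, the field~\eqref{eq:law} never vanishes. Optimality in~\eqref{eq:ratio} refers to the constraint on the virtual velocities. For an isometric parameterization, with $\Phi_i(0)=0$ and $\mathcal U=B(0,W)$, $W>\|v\|$, this constraint is exactly the physical speed limit $\|u_i\|\le W$.
\end{remark}

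We next remove Assumption~\ref{as:target}. Let $\mathcal G$ be the graph on $P$ that joins points at distance less than $R$. We call $P$ \emph{connected} if $\mathcal G$ is connected, and \emph{generic} if no two of its points are at distance exactly $R$.

\begin{corollary}\label{cor:est}
Let Assumptions~\ref{as:init}--\ref{as:clock} hold, and let $P$ be generic and connected. Suppose that a nonempty set of robots have continuous estimates $\widehat\Omega_i(t)$ with $\widehat\Omega_i(t)-\Omega^*(t)\to0$, at any rate. Then there is a local law, in which these robots also use their own estimates, that keeps the virtual coordinates separated, respects $\mathcal U$ and attains Objectives 1--3. The vectors $\Omega_i-\Omega^*$ converge to distinct points of $P$.
\end{corollary}

\begin{proof}
First apply Theorem~\ref{thm:main} with the auxiliary target $vt$. At the time $T$, which all robots recognize, the vectors $\Omega_i-vt$ form $P$. Index each robot by its point $p\in P$ and put $\delta_p:=\Omega_p-vt-p$, so that $\delta_p(T)=0$. For $t\ge T$, use in~\eqref{eq:law} the pinned consensus term
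\begin{equation}\label{eq:pin}
w_p=\sum_{p'\sim p}(\delta_{p'}-\delta_p)+\eta\beta_p\tanh(\widehat\Omega_p-vt-\delta_p).
\end{equation}
Here $\sim$ is adjacency in $\mathcal G$, $\tanh$ acts componentwise, and $\beta_p=1$ for robots with an estimate. For the others, $\beta_p=0$ and the last term is absent. The system $\dot\delta_p=w_p$ is globally Lipschitz in the state, so it has a unique solution.

Let $\mathcal L$ be the Laplacian of $\mathcal G$ and $\lambda_2>0$ its second smallest eigenvalue. In each coordinate, the system reads $\dot\delta=-\mathcal L\delta+\zeta(t)$ with $\delta\in\R^N$ and $\|\zeta\|\le\eta\sqrt N$. The component of $\delta$ orthogonal to the constant vectors starts at zero, so its norm stays at most $\eta\sqrt N/\lambda_2$. Thus, for all $p,p'$,
\[
\|\delta_p-\delta_{p'}\|\le\mu:=2\eta\sqrt{mN}/\lambda_2 .
\]
Choose $\eta>0$ so small that $N\mu+\eta\sqrt m\le V$, that $\mu<r/2$, and that each distance $\|p-p'\|$, $p\ne p'$, differs from both $r$ and $R$ by more than $\mu$. The inputs are then admissible, the team is separated, and the neighbor graph is $\mathcal G$ at all times. Moreover, $\Omega_{p'}-\Omega_p$ is within $r/2$ of $p'-p$ and of no other point of $P-p$. So robot $p$ recovers $p'$ and $\delta_{p'}-\delta_p$ from unlabeled measurements, and~\eqref{eq:pin} is local.

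Fix a coordinate. Let $y_p$ and $e_p$ be that coordinate of $\delta_p-\Omega^*(0)$ and of $\widehat\Omega_p-\Omega^*$, respectively, with $e_p:=0$ if $\beta_p=0$. The function $\psi(a):=a\tanh a$ is $2$-Lipschitz, so
\[
y_p\tanh(y_p-e_p)\ge\psi(y_p-e_p)-|e_p|\ge\psi(y_p)-3|e_p| .
\]
With $Q(y):=y^{\mathsf T}\mathcal Ly+\eta\sum_p\beta_p\psi(y_p)$, it follows that
\[
\frac{d}{dt}\frac{\|y\|^2}2\le-Q(y)+3\eta\sum_p|e_p| .
\]
The function $Q$ is continuous, positive for $y\ne0$, and nondecreasing along rays from $0$. Hence $\inf_{\|y\|\ge a}Q(y)>0$ for every $a>0$. Since $e_p\to0$, the vector $y$ eventually enters and remains in every ball about $0$. Thus $\delta_p\to\Omega^*(0)$, and $w_p\to0$ by~\eqref{eq:pin}. This gives $\Omega_p-\Omega^*\to p$ and Objectives 2 and 3. Objective~1 follows from~\eqref{eq:phi}.
\end{proof}

\subsection{Necessity of Discontinuity}
For $D>0$, let $\mathcal K_D$ be the set of separated configurations $z^0=(z_1^0,\dots,z_N^0)$ with $\|z_i^0\|\le D$ for all $i$. On this set $\Gamma\le D/V$, so Theorem~\ref{thm:main} gives one deadline for all of $\mathcal K_D$.

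\begin{theorem}\label{thm:obstruction}
Let $m\ge2$ and $D>(N-1)r/2$. Consider any control law, possibly centralized, dynamic or time-varying, whose virtual trajectories $z(t;z^0)$ are separated and jointly continuous in $(t,z^0)\in[0,\infty)\times\mathcal K_D$. For every $t\ge0$ there is $z^0\in\mathcal K_D$ such that $z_1(t),\dots,z_N(t)$ are collinear and
\[
\|z_N(t)-z_1(t)\|>(N-1)r .
\]
In particular, such a law cannot satisfy Theorem~\ref{thm:main}(ii) for a non-collinear pattern, whatever the constant $C$.
\end{theorem}

\begin{proof}
We use nested rotating configurations, as in~\cite{alpert2017}. Let $\Sigma:=(S^{m-1})^{N-1}$ and $\sigma:=2D/(N-1)>r$. For $\theta=(\theta_2,\dots,\theta_N)\in\Sigma$, put $\theta_1:=0$ and
\[
z_k^0(\theta):=\frac\sigma2\Big((k-1)\theta_k-\sum_{h>k}\theta_h\Big).
\]
Then $\|z_k^0\|\le D$. For $i<k$,
\[
z_k^0-z_i^0=\frac\sigma2\Big(k\theta_k+\sum_{i<h<k}\theta_h-(i-1)\theta_i\Big),
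\]
and therefore
\begin{equation}\label{eq:nested}
\theta_k^{\mathsf T}(z_k^0-z_i^0)\ge\frac\sigma2\big(k-(k-i-1)-(i-1)\big)=\sigma .
\end{equation}
So $z^0(\theta)\in\mathcal K_D$. Along the trajectory starting at $z^0(\theta)$, define $G_t:\Sigma\to\Sigma$ by
\[
G_t(\theta):=\Big(\frac{z_k(t)-z_{k-1}(t)}{\|z_k(t)-z_{k-1}(t)\|}\Big)_{k=2}^N .
\]
By continuity and separation, $G_t$ is homotopic to $G_0$. By~\eqref{eq:nested}, component $k$ of $G_0(\theta)$ has a positive inner product with $\theta_k$, so normalized linear interpolation is a homotopy from $G_0$ to the identity. As $\Sigma$ is a closed connected orientable manifold, $G_t$ has degree one and is onto. Choose $\theta$ with $G_t(\theta)=(\mathbf e_1,\dots,\mathbf e_1)$. At time $t$, the robots then lie in order on a line, with consecutive distances greater than $r$.
\end{proof}

Theorem~\ref{thm:obstruction} applies to every forward complete, locally Lipschitz closed loop that preserves separation. This includes the CGVF of~\cite{hu2024}, with the repulsive function given there and exact target information, for every choice of gains.

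\section{Numerical Example}
The values in this section are computed from closed formulas; no simulation is reported. We take the data of~\cite{hu2024}: $r=0.4$, $R=0.6$, and the torus
\[
f(\omega)=\big(a(\omega_1)\cos\omega_2,\ a(\omega_1)\sin\omega_2,\ 2\sin\omega_1\big)
\]
with $a(\omega_1)=6+2\cos\omega_1$. Let $N=225$ and
\[
P=\tfrac{2\pi}{15}\{-7,\dots,7\}^2 .
\]
The three smallest distances in $P$ are approximately $0.419$, $0.592$ and $0.838$. Thus $P$ is a generic connected pattern, and its diameter is below $8.3$.

With $\Delta=\omega-\omega'$, and since $a\ge4$,
\begin{align*}
\|f(\omega)-f(\omega')\|^2&=16\sin^2\tfrac{\Delta_1}2+4a(\omega_1)a(\omega_1')\sin^2\tfrac{\Delta_2}2\\
&\ge16\big(\sin^2\tfrac{\Delta_1}2+\sin^2\tfrac{\Delta_2}2\big).
\end{align*}
Under the assumptions of Theorem~\ref{thm:main}, after a finite time the $225$ robots therefore circulate on the torus with \emph{physical} distances at least $4\sin(\pi/15)>0.83$. Definition~\ref{def:nav} alone gives no such bound, since it allows two virtual coordinates to differ by a period of $f$. For comparison, let $D>44.8$. By Theorem~\ref{thm:obstruction}, every separation-preserving law with a continuous flow has, at every time, a worst-case virtual diameter over $\mathcal K_D$ greater than $89.6$.

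\section{Conclusion}
Synchronized robots that know the pattern and the target can achieve ordering-flexible surface navigation in finite time, using only local information and constrained virtual velocities. When the initial distance is large compared with the pattern, the coordination time agrees with the centralized minimum to leading order, uniformly in the size of the team. In dimension at least two, such a deadline for a non-collinear pattern requires a discontinuous flow. The constants in our bound are large and have not been optimized, and separation during the transient is guaranteed only in the virtual coordinates. We do not know whether the remainder in~\eqref{eq:upper} can be reduced to $CT_P$, or whether the common clock can be dispensed with.

\end{document}
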